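# Estimation of the whole interaction graph of a sparse random neuronal network from small subsets of recorded neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-electrode arrays record a small fraction of the neurons of a circuit, and the remaining neurons are usually treated as a source of error. We show that they can be reconstructed. We consider a discrete-time Galves–Löcherbach network of $N$ neurons on a random graph with independent edges and mean degree of order $N^\alpha$, of which $N^\gamma$ neurons are recorded. The unknown weights are of order $N^{-\alpha}$ and the leakage is summable. The unknown rate functions are smooth, increasing and bounded away from $0$ and $1$, with derivatives of orders $1$ and $k-1$ bounded away from zero. If $\gamma>\alpha+\max\{\alpha,(1+\alpha)/k\}$, then with high probability the counts of short spike patterns in subsets of $k$ recorded neurons determine the entire graph, including every synapse between unobserved neurons. Under Dale's law they also determine which neurons are inhibitory. The recording length and the computing time are polynomial in $N$, with large exponents. If $\gamma<(1+\alpha)/k$, no procedure based on such counts succeeds from a recording of polynomial length. Thus the critical exponent for subsets of size $k$ tends to $1/k$ as $\alpha\to0$.

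**Keywords:** statistical model selection, interaction graph, hidden neurons, chains with memory of variable length, random graphs.

## 1. Introduction

Neurobiologists want to know how a circuit is wired, but their electrodes follow only a few of its cells. Some cell types are missed altogether. In the antennal lobe of the locust, for instance, the inhibitory local neurons leave no trace in extracellular recordings [5]. It is natural to ask how much of the circuit can be read from the spike trains that are available.

Inference of synapses through conditional intensity models goes back to Brillinger [4]. We work with the model of Galves and Löcherbach [10], in which each spike resets the membrane potential of the neuron that emits it. Duarte, Galves, Löcherbach and Ost [9] estimate its graph when the unobserved input is absent or negligible.

Our starting point is the study of partial observation by Brochini, Galves, Hodara, Ost and Pouzat [5]. They prove that a truncated version of the estimator asymptotically does not link neurons in different connected components. In simulations they find that unobserved paths produce *projected connections*, and they propose to assemble the graph of the recorded neurons from its subsets of size three. This suggests the question studied here: what do subsets of size three, or of size $k$, determine about the network?

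For the continuous-time model, a synapse between two recorded neurons can be identified from their two spike trains [8, 7]. The subgraph on the observed nodes of a linear diffusion network is studied in [16], and the connection probability of a random spiking network in [6]. Hidden nodes have been recovered in autoregressive models whose latent part is a tree [15], and in locally tree-like graphical models [2].

The closest result we know is that of Anandkumar, Hassidim and Kelner [1], for random graphs of bounded mean degree. They obtain consistent reconstruction from delays along shortest and second shortest paths between about $N^{11/12}$ nodes. They also show that such pairwise data require about $\sqrt N$ nodes.

We prove that in a nonlinear spiking network the $\sqrt N$ barrier concerns pairs only. Suppose that the mean degree is of order $N^\alpha$ with $\alpha$ small, and that the weights, leakage and rate functions satisfy the conditions of Section 3. Then subsets of size $k$ recover the whole graph exactly from about $N^{1/k}$ recorded neurons. Their short pattern counts cannot do so from substantially fewer. No stimulation is used, and we assume neither stationarity nor generic parameters.

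The idea is as follows. Just after a spike, the next output of a neuron is a coin toss independent of the rest of the network. We take $k-1$ recorded neurons that toss such coins simultaneously, and measure their joint, non-additive effect on another recorded neuron. This effect is unusually large when the $k-1$ signals meet at one neuron and continue from there to the target. A single large effect is ambiguous. We show, however, that a large product set of such tuples must come from a single neuron. These product sets then serve as names for the hidden neurons.

Several ingredients have precedents. The reset of the postsynaptic neuron is used in [8], and refractoriness serves as an instrumental variable in [13]. Diagram expansions of spike train statistics appear in [12, 14]. Our comparison of signal and background parallels the factor $k-1$ in the length of random Steiner trees [3]. The function $\delta$ and the closure argument in the Appendix follow Shelah and Spencer [17], and the moment bound follows [11]. The lower bound is a counting argument of the kind used in [1].

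Section 2 describes the model and the procedure. Section 3 states the results and Section 4 discusses their scope. The proofs are in Appendix A.

## 2. Statistical model selection

### 2.1. A stochastic model for a partially observed network

Let $I=\{1,\dots,N\}$ be the set of neurons. We write $X_t(i)=1$ if neuron $i$ spikes at time $t$, and $X_t(i)=0$ otherwise. Let $L^i_t$ be the last time $s\le t$ at which $i$ spiked. The membrane potential is

$$U_t(i)=\sum_{j\in I}W_{j\to i}\sum_{s=L^i_t+1}^{t}g_j(t-s)X_s(j),$$

where the $W_{j\to i}$ are the synaptic weights, $W_{i\to i}=0$, and $g_j\geq 0$ is a leakage function.

Let $\mathcal F_t$ be the history of the whole network up to time $t$. The history up to time $0$ is arbitrary. For $t\ge0$, the variables $X_{t+1}(i)$ are conditionally independent given $\mathcal F_t$, and

$$\mathbb P(X_{t+1}(i)=1\mid\mathcal F_t)=\varphi_i(U_t(i)).$$

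In particular, this probability equals $q_i:=\varphi_i(0)$ when $X_t(i)=1$.

The *interaction graph* $G$ has an edge $j\to i$ when $W_{j\to i}\neq0$. *Dale's law* holds if all edges leaving a neuron $j$ have the same sign $\tau(j)$, called its type. We observe $X_1(F),\dots,X_n(F)$, where $F$ is a fixed set of $\lfloor N^\gamma\rfloor$ neurons. The mean degree will be of order $\lambda=N^\alpha$. Here $\alpha,\gamma\in(0,1)$ are fixed.

### 2.2. Statistical inference

Fix $k\ge2$ and put $r=k-1$. Suppose that an integer $R\ge1$ satisfies

$$\max\Big\{\alpha,\frac{1+\alpha}{k}\Big\}<1-R\alpha<\gamma. \tag{1}$$

The first inequality says that $(R+1)\alpha<1$ and $(kR+1)\alpha<k-1$. Choose

$$0<\zeta<\min\{\alpha,\ 1-(R+1)\alpha,\ \gamma-1+R\alpha\},\qquad \gamma'=1-R\alpha+\zeta. \tag{2}$$

Take disjoint sets $F^-,F^+\subset F$ of size $\lfloor N^{\gamma'}\rfloor$, and put $F'=F^-\cup F^+$.

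Estimate $q_x$ by $\hat q_x=\sum_{t=2}^nX_{t-1}(x)X_t(x)\big/\sum_{t=2}^nX_{t-1}(x)$, with $0/0=0$. For distinct neurons $x_1,\dots,x_m,y$, write $\mathbf x=(x_1,\dots,x_m)$. The *joint sensitivity* at lag $T$ is

$$\Delta_T(\mathbf x,y)=\frac1{n-T-1}\sum_{t=2}^{n-T}X_{t+T}(y)\prod_{p=1}^mX_{t-1}(x_p)\big(X_t(x_p)-\hat q_{x_p}\big).$$

For $\ell\in\{0,1\}$ and a *tuple* $(\mathbf x,y)\in(F^-)^r\times F^+$, define

$$\psi_\ell(\mathbf x,y)=\operatorname{sign}\Delta_{2R+\ell}(\mathbf x,y)\cdot\mathbf 1\Big\{|\Delta_{2R+\ell}(\mathbf x,y)|\ge\frac{\lambda^{-(kR+\ell)}}{\log N}\Big\}.$$

For $x\in F^-$ and $i\in F$, define $\psi_*(x,i)=\mathbf 1\{|\Delta_R(x,i)|\ge\lambda^{-R}/\log N\}$. All these tests are set to $0$ when two arguments coincide. Each involves at most $k$ neurons and windows of length at most $2R+3$.

### 2.3. Reconstruction procedure

Let $K$ be a large constant.

**Definition 1.** A *frame* is a pair $f=(A,B)$, with $A\subset F^-$, $B\subset F^+$ and $|A|=|B|=K$, such that $\psi_0$ takes one value $\sigma_f\in\{-1,1\}$ on at least $99\%$ of $A^r\times B$. For frames $f=(A,B)$ and $f'=(A',B')$, let $\Psi_\ell(f,f')$ be the value taken by $\psi_\ell$ on more than half of $A^r\times B'$, or $0$ if there is no such value.

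**Algorithm 1.** The input is the sample and the parameters $N,\alpha,k,R,\zeta,K$.

1. List all frames.
2. Keep one frame from each class of the relation $\Psi_0(f,f')\ne0$. These are the vertices of $\hat G$.
3. For distinct vertices, draw an edge $f\to f'$ if $\Psi_1(f,f')\neq0$.
4. Give the vertex $(A,B)$ the label $i\in F$ if $\psi_*(x,i)=1$ for more than half of the $x\in A$.
5. Under Dale's law, find signs $\epsilon_f$ such that, for each $f$, the product $\Psi_1(f,f')\sigma_{f'}\epsilon_f\epsilon_{f'}$ is the same for all edges $f\to f'$. Return this value as the type of $f$.

The algorithm reports failure if a step is not well defined. Step 5 is a linear system modulo 2, and the total running time is polynomial in $n$ and $N$.

## 3. Results on random networks

Fix constants $c,\kappa\in(0,1)$.

**Assumption 1.** The edges $j\to i$, $j\neq i$, are present independently, with probabilities between $c\lambda/N$ and $\lambda/(cN)$.

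This includes the directed Erdős–Rényi graph, and models in which the connection probability depends on cell type or position within these bounds.

**Assumption 2.** The parameters of the dynamics, which may depend on $G$ in any way, satisfy the following.

1. $c/\lambda\le|W_{j\to i}|\le1/(c\lambda)$ for every edge.
2. $g_j(0)\ge c$ and $\|g_j\|_1\le1/c$ for every $j$.
3. On the interval $|u|\le\sum_j|W_{j\to i}|\,\|g_j\|_1$, the function $\varphi_i$ is $C^r$, its first $r$ derivatives are bounded by $1/\kappa$ in absolute value, and
$$\kappa\le\varphi_i\le1-\kappa,\qquad\varphi_i'\ge\kappa,\qquad|\varphi_i^{(r)}|\ge\kappa.$$

With high probability the intervals in item 3 are uniformly bounded. For $k=3$, the last condition is strict convexity or concavity. The exponential rate $\varphi_i(u)=qe^{u}$, with $q$ small enough, satisfies item 3 for every $k$.

**Theorem 1 (Exact recovery).** *Let $k\ge2$, and suppose that (1) and Assumption 1 hold. There are a constant $K=K(k,\alpha,R,\zeta)$ and sets of graphs $\mathcal G_N$ with $\mathbb P(G\in\mathcal G_N)\to1$ such that the following holds for large $N$. Take any $G\in\mathcal G_N$, any parameters satisfying Assumption 2, any initial history, and*

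$$n\ge\lambda^{2(kR+1)}(\log N)^4.$$

*Then, with probability at least $1-1/N$, there is an isomorphism from $\hat G$ onto $G$ under which every neuron of $F$ is correctly labelled. If Dale's law holds, the types of all $N$ neurons are also correct. In particular, $n=N^{2k-2}$ suffices.*

A *$(k,M)$-pattern count* is the number of occurrences in the sample of a given spike pattern of at most $k$ recorded neurons over at most $M$ consecutive times. Algorithm 1 uses only $(k,2R+3)$-pattern counts. The subset procedure of [5], with local pasts of bounded length, uses $(3,M)$-pattern counts with $M$ bounded.

**Theorem 2 (Impossibility).** *Grant Assumption 1. Whatever the parameters of the dynamics, the probability that an estimator returns a graph isomorphic to $G$ tends to $0$ in each of the following cases.*

1. *The estimator depends only on the $(k,M)$-pattern counts, with $M=o(\log N)$, $\log n\le N^{o(1)}$ and $\gamma<(1+\alpha)/k$.*
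2. *The estimator is arbitrary and $n=o(N^{1+\alpha-\gamma})$.*

An open interval of length greater than $\alpha$ contains a point of $1-\alpha\mathbb Z$. Hence an integer $R$ satisfying (1) exists whenever

$$\gamma>\alpha+\max\{\alpha,(1+\alpha)/k\}.$$

Under Assumptions 1 and 2, this has two consequences.

- **An arbitrarily small power of $N$ suffices in sufficiently sparse networks.** For every $\gamma\in(0,1)$ and $\alpha<\gamma/2$, any $k>(1+\alpha)/(\gamma-\alpha)$ gives exact recovery in polynomial time.
- **The number of subsets must roughly match the number of synapses.** If $(k-1)\alpha\le1$, the critical value of $\gamma$ for short pattern counts lies between $(1+\alpha)/k$ and $(1+\alpha)/k+\alpha$. For example, with $\alpha=1/50$ and $\gamma=2/5$, counts in triples determine the whole network and counts in pairs do not.

## 4. Discussion

Projected connections carry enough information to locate every neuron that produces them. When $\alpha+\gamma<1$, a typical neuron has no recorded neighbour, and Theorem 1 still recovers all of its synapses. The recorded neurons may all be excitatory, as in [5]. The inhibitory population is nevertheless counted and its wiring recovered. The proof controls each tuple separately, so different subsets of size $k$ may also be recorded in different sessions.

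The result is asymptotic, and its exponents are too large for present experiments. Theorem 2 shows that a polynomial recording length is necessary, but we do not claim that our exponent is optimal. We recover the graph and, under Dale's law, the signs, but not the magnitudes of the weights.

The proof needs $\gamma>\alpha>0$, weights of order $1/\lambda$, and a positive probability of spiking in two consecutive bins. The first part of Theorem 2 concerns short windows only. It remains open whether longer windows allow efficient recovery from fewer neurons in this model.

## Appendix A. Theoretical results

The letters $C$ and $\eta$ denote positive constants that may change from line to line. They do not depend on $N$, on $K$, or on the parameter $\varepsilon$ used below. We write $v(H)$ and $e(H)$ for the numbers of vertices and edges of a graph $H$.

### A.1. The joint sensitivity

Let $m\in\{1,r\}$ and $R\le T\le2R+1$. Let $x_1,\dots,x_m,y$ be distinct neurons, called *terminals*. A *$T$-connector* is a subgraph of $G$ that is the union of $m$ directed walks of length at most $T$, one from each $x_p$ to $y$. Put

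$$Z=\sum_{H\ T\text{-connector}}\lambda^{-e(H)}.$$

A *spider with centre $h$* is a connector made of directed paths of length $R$ from each $x_p$ to $h$, and a directed path of length $T-R$ from $h$ to $y$, such that two of these paths share only $h$. Its *sign* is the sign of $\varphi_h^{(m)}$ times the product of the signs of its weights.

**Proposition 1.** *Grant Assumption 2, and let*

$$Y_t=X_{t+T}(y)\prod_pX_{t-1}(x_p)\big(X_t(x_p)-q_{x_p}\big).$$

*For $t\ge2$ we have $|\mathbb E[Y_t\mid\mathcal F_{t-2}]|\le CZ$. If $H_0$ is a spider of sign $\sigma$, then*

$$\sigma\,\mathbb E[Y_t\mid\mathcal F_{t-2}]\ge C^{-1}\lambda^{-e(H_0)}-C\big(Z-\lambda^{-e(H_0)}\big).$$

*Proof.* Shift time so that $t=0$, and fix the history up to time $-1$. A *site* is a pair (neuron, time). For $\omega\in\{0,1\}^{I\times\{0,\dots,s\}}$, put

$$\Phi_s(\omega)=\mathbb P(X_T(y)=1\mid X_0^s=\omega),\qquad\pi_{s,v}(\omega)=\mathbb P(X_{s+1}(v)=1\mid X_0^s=\omega).$$

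We identify a function of binary variables with its multilinear extension to the unit cube. The values of the extension are averages of the values at binary points. For a set $Q$ of sites, the derivative $\partial_Q$ of the extension is the mixed difference in the coordinates of $Q$.

*Expansion.* At binary points, $\Phi_s(\omega)=\Phi_{s+1}(\omega,\pi_s(\omega))$, where $\pi_s=(\pi_{s,v})_{v\in I}$. The mixed difference of the right side is the integral of its mixed derivative over $\omega_Q\in[0,1]^Q$.

Define a *move* $\mu$ to be a rule that either leaves each site of $Q$ in place or sends it to a site $(v,s+1)$. Let $Q_v$ be the set of sites sent to $(v,s+1)$, and let $\mu Q$ be the resulting set of sites. Since $\Phi_{s+1}$ is multilinear, the chain rule gives, at binary points,

$$\partial_Q\Phi_s=\sum_\mu\mathcal K_\mu\,\partial_{\mu Q}\Phi_{s+1},\qquad(\mathcal K_\mu\Phi)(\omega)=\int\Phi(\omega,\pi_s(\omega))\prod_{v:\,Q_v\ne\emptyset}\partial_{Q_v}\pi_{s,v}(\omega)\,d\omega_Q. \tag{3}$$

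The factor $\partial_{Q_v}\pi_{s,v}$ vanishes unless every site of $Q_v$ belongs to $v$ or to a neuron presynaptic to $v$. When the spikes of $v$ are fixed, its potential is affine in the other spikes, with slopes at most $C/\lambda$ in absolute value. So if $b\le r$ sites of $Q_v$ belong to neurons other than $v$, the factor is at most $C\lambda^{-b}$ in absolute value. Thus $\mathcal K_\mu$ has norm at most $C\lambda^{-b(\mu)}$ for the supremum norm, where $b(\mu)$ is the number of sites that change neuron.

Iterate (3), starting from $Q^0=\{(x_p,0):p\le m\}$. Since $\Phi_T(\omega)=\omega(y,T)$, only sequences of moves ending at $\{(y,T)\}$ contribute. In a nonzero term, each initial site traces a directed walk to $y$. The union of these walks is a connector $H$, and $e(H)\le\sum b(\mu)$. The term is therefore at most $C\lambda^{-e(H)}$ in absolute value. Each $H$ arises from at most $C$ sequences. Hence $|\partial_{Q^0}\Phi_0|\le CZ$.

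*The term of a spider.* In $H_0$, the only directed walk from $x_p$ to $y$ has length $T$. So $H_0$ arises from exactly one sequence $\mu_0,\dots,\mu_{T-1}$, in which every site advances along one edge at every step. Let $V_s$ be the set of neurons occupied at time $s$. These sets are disjoint. Put

$$\chi_s(\omega)=\prod_{v\in V_{s+1}}(1-\omega(v,s))\quad(s<T),\qquad\chi_T=1.$$

Let $v\in V_{s+1}$ and $b=|Q_v|\in\{1,m\}$. At binary points, the mean value theorem gives

$$\partial_{Q_v}\pi_{s,v}(\omega)=(1-\omega(v,s))\,\varphi_v^{(b)}(\xi)\prod_{(u,s)\in Q_v}W_{u\to v}\,g_u(0)$$

for some $\xi$ in the interval of Assumption 2. The derivative $\varphi_v^{(b)}$ has constant sign on that interval and absolute value at least $\kappa$. Thus, for a fixed sign $\sigma_s$, the product in (3) multiplied by $\sigma_s$ is at least $C^{-1}\lambda^{-|V_s|}\chi_s$. This remains true for fractional $\omega_Q$, because each factor is an average of binary values and $\chi_s$ does not depend on $\omega_Q$.

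In particular, $\sigma_s\mathcal K_{\mu_s}$ preserves nonnegativity. Since $\chi_{s+1}(\omega,\pi_s(\omega))\ge\kappa^m$, we also have

$$\sigma_s\mathcal K_{\mu_s}\chi_{s+1}\ge C^{-1}\lambda^{-|V_s|}\chi_s.$$

Now $\prod_s\sigma_s=\sigma$ and $\sum_{s<T}|V_s|=e(H_0)$. Bounding the other terms as above, we get

$$\sigma\,\partial_{Q^0}\Phi_0\ge C^{-1}\lambda^{-e(H_0)}\chi_0-C\big(Z-\lambda^{-e(H_0)}\big).$$

*The reset.* Suppose all $x_p$ spiked at time $-1$. Given $\mathcal F_{-1}$, the $X_0(x_p)$ are then independent Bernoulli variables of parameters $q_{x_p}$, independent of the other coordinates of $X_0$. Therefore

$$\mathbb E[Y_0\mid\mathcal F_{-1}]=\Big(\prod_pX_{-1}(x_p)\,q_{x_p}(1-q_{x_p})\Big)\,\mathbb E[\partial_{Q^0}\Phi_0(X_0)\mid\mathcal F_{-1}].$$

Finally, $\mathbb E[\chi_0\mid\mathcal F_{-1}]\ge\kappa^m$, and given $\mathcal F_{-2}$ all $x_p$ spike at time $-1$ with probability at least $\kappa^m$. Both claims follow. ∎

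### A.2. Properties of the random graph

From now on, paths, distances and components ignore orientation unless they are called directed. Two opposite edges are distinct and form a cycle. A *path to a set $S$* meets $S$ only at its last vertex. Define

$$\delta(H)=v(H)-(1-\alpha)e(H)=\alpha e(H)+\operatorname{comp}(H)-\beta(H),$$

where $\operatorname{comp}$ is the number of components and $\beta$ is the cycle rank. If $H$ has terminals, let $\delta_*(H)$ be the minimum of $\delta$ over its subgraphs containing all the terminals.

Let $\operatorname{In}(h)$ be the set of $x\in F^-$ having a directed path of length $R$ to $h$. Let $\operatorname{Out}(h)$ be the set of $y\in F^+$ having a directed path of length $R$ from $h$.

**Proposition 2.** *Grant Assumption 1 and fix $M_0$. With probability tending to $1$, the following hold.*

(a) *Every subgraph $\Gamma$ of $G$ with at most $M_0$ vertices has nonnegative score, where the score is $\delta(\Gamma)-(1-\gamma')|V(\Gamma)\cap F'|$.*

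(b) *For every directed graph $H$ with at most $M_0$ vertices and $k$ terminals, and every placement of the terminals in $I$, there are at most $(\log N)^{M_0+1}N^{\delta(H)-\delta_*(H)}$ embeddings of $H$ in $G$ extending the placement.*

(c) *For every $h$, the sets $\operatorname{In}(h)$ and $\operatorname{Out}(h)$ have at least $M_0$ elements.*

(d) *Every neuron has an outgoing edge. Any two neurons are linked by a chain in which consecutive neurons have a common presynaptic neuron.*

*Proof.* (a) The expected number of copies of $\Gamma$ with $\nu$ specified vertices in $F'$ is $O(N^{\delta(\Gamma)-(1-\gamma')\nu})$. There are finitely many such patterns.

(b) Let $\Xi$ be the number of embeddings, and let $d=\lceil\log N\rceil$. Expand $\mathbb E\,\Xi^d$ as a sum over sequences of $d$ potential embeddings. Given the earlier ones, classify the next by the set $U$ of vertices of $H$ that are terminals or are mapped into earlier images. For each $U$ there are at most $(dM_0)^{M_0}N^{v(H)-|U|}$ choices, and each requires at least $e(H)-e(H[U])$ new edges. Hence

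$$(\mathbb E\,\Xi^d)^{1/d}=O\big(d^{M_0}N^{\delta(H)-\delta_*(H)}\big).$$

By Markov's inequality, $\Xi$ exceeds $e^{k+1}$ times this bound with probability at most $N^{-k-1}$. Take a union bound over patterns and placements.

(c) Fix disjoint sets $I_1,\dots,I_{R-1}\subset I\setminus(F'\cup\{h\})$ of size $\lfloor N/(2R)\rfloor$, and put $I_R=F^+\setminus\{h\}$. Let $S_0=\{h\}$, and let $S_t$ be the set of vertices of $I_t$ receiving an edge from $S_{t-1}$. Since $\lambda^R\le N$, successive Chernoff bounds give $|S_t|\ge\lambda^t/C$ for $t<R$ and $|S_R|\ge N^\zeta/C$, except with probability $C\exp(-N^\zeta/C)$. The same argument applies to $\operatorname{In}(h)$. Take a union bound over $h$.

(d) Split $I$ into three nearly equal parts. The edges from one part to its complement form a random bipartite graph with sides of linear size and edge probabilities much larger than $(\log N)/N$. Such a graph is connected with high probability. Applying this to all three parts gives (d). ∎

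We take $\mathcal G_N$ to be the set of graphs satisfying (a)–(d), and assume $G\in\mathcal G_N$. The constants are chosen in this order: first $K$, then $M_0$, then $N$ large. Every subgraph to which we apply (a) or (b) has size bounded in terms of $K$ and the fixed parameters, and $M_0\ge 2K$ is taken larger than these bounds.

**Proposition 3.**

(a) *Each vertex has at most $C$ elements of $F'$ within distance $R-1$.*

(b) *Let $S\subset I$ have bounded size. Among the $x\in F'$ within distance $R$ of $S$, all but $C|S|$ have exactly one path of length at most $R+1$ to $S$, and this path has length $R$. Such an $x$ is within distance $R$ of only one vertex of $S$.*

*Here $C$ depends only on $\alpha,R,\zeta$.*

*Proof.* (a) Start with $\Gamma$ equal to the given vertex. While some $x\in F'$ within distance $R-1$ of that vertex lies outside $\Gamma$, add a shortest path from $x$ to $\Gamma$. The score changes by at most $(R-1)\alpha-(1-\gamma')=\zeta-\alpha<0$. It starts at most at $1$ and stays nonnegative, so there are at most $C$ steps.

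(b) Start with $\Gamma=S$, without edges. Its score is at most $|S|$. Suppose that an exceptional $x$ is at distance at least $R$ from $\Gamma$. Then it has a path $P$ of length $R$ to $S$ meeting $\Gamma$ only at its end. Being exceptional, it also has a different path $P'$ to $S$ of length at most $R+1$.

The only path from $x$ to $S$ in $\Gamma\cup P$ is $P$. So $P'$ contains a subpath of $t\le R+1$ new edges, with both ends in $\Gamma\cup P$ and its interior outside. Adding this subpath changes $\delta$ by $\alpha t-1$. Adding both $P$ and the subpath therefore changes the score by at most

$$R\alpha-(1-\gamma')+(R+1)\alpha-1=\zeta+(R+1)\alpha-1<0.$$

The process stops after at most $C|S|$ steps. Every exceptional $x$ is then within distance $R-1$ of $\Gamma$, and (a) bounds their number. The last assertion follows by stopping paths at their first vertex in $S$. ∎

### A.3. What the tests detect

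For a connector $H$ of a tuple, define

$$\operatorname{cost}(H)=\delta_*(H)-v(H)+e(H).$$

Call a $(2R+\ell)$-connector *$\ell$-cheap* if its cost is at most $(kR+\ell)\alpha$. Every connector has at most $L=r(2R+1)$ edges.

**Proposition 4.** *Under the hypotheses of Theorem 1, with probability at least $1-1/N$ the following hold for all arguments with distinct entries.*

(a) *If a tuple has no $\ell$-cheap connector, then $\psi_\ell=0$.*

(b) *If it has a spider with $kR+\ell$ edges and no other $\ell$-cheap connector, then $\psi_\ell$ is the sign of that spider.*

(c) *If $(x,i)$ has no $R$-connector, then $\psi_*(x,i)=0$. If its only $R$-connector is a directed path of length $R$, then $\psi_*(x,i)=1$.*

*Proof.* Along each residue class of $t$ modulo $T+2$, the variables $Y_t-\mathbb E[Y_t\mid\mathcal F_{t-2}]$ are bounded martingale differences. So are the variables $X_{t-1}(x)(X_t(x)-q_x)$. Moreover, each neuron spikes with conditional probability at least $\kappa$ at every step.

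Apply the Azuma–Hoeffding inequality and a union bound over $O(N^k)$ statistics. With probability at least $1-1/N$, each $\hat q_x$ is within $C\sqrt{(\log N)/n}$ of $q_x$, and each $\Delta_T$ differs from the time average of $\mathbb E[Y_t\mid\mathcal F_{t-2}]$ by at most

$$C\sqrt{(\log N)/n}\le C\lambda^{-(kR+1)}(\log N)^{-3/2}.$$

This is negligible compared with every threshold.

By Proposition 2(b), the connectors isomorphic to $H$, with the terminals fixed, contribute at most $N^{-\operatorname{cost}(H)+o(1)}$ to $Z$. There are finitely many isomorphism types. Hence the connectors that are not $\ell$-cheap contribute at most $N^{-\eta}\lambda^{-(kR+\ell)}$ in total. Proposition 1 now gives (a) and (b). Its case $m=1$, $T=R$ gives (c). ∎

We work on this event from now on. The rest of the proof of Theorem 1 is deterministic.

An individual tuple may have cheap connectors of many shapes. The next proposition shows that, in any large product set, most tuples have only cheap connectors of a very restricted shape.

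**Proposition 5.** *For every $\varepsilon>0$ there is $\Lambda$ such that the following holds for all large $K$. Let $A\subset F^-$ and $B\subset F^+$ have size $K$, and let $\ell\in\{0,1\}$. There are sets $\mathcal N(x)$, $x\in A\cup B$, of size at most $\Lambda$, such that all but $\varepsilon K^k$ tuples of $A^r\times B$ have distinct entries and satisfy the following.*

(a) *Every $\ell$-cheap connector $H$ has at most $kR+\ell$ edges. It contains $k$ edge-disjoint paths, called legs, one starting at each terminal. The leg of $x$ has length at least $R$, and its vertices lie in $\mathcal N(x)$.*

(b) *If $\ell=0$, then $H$ is a spider whose centre lies in $\mathcal N(x)$ for each terminal $x$.*

*Proof.* *Step 1: a graph of size linear in $K$.* For each $\ell$-cheap connector $H$ of a tuple in $A^r\times B$, choose a *core* $J$. This is a subgraph containing the terminals, with $\delta(J)=\delta_*(H)$, and minimal under inclusion with these properties. Since $\delta$ takes finitely many values on subgraphs of connectors, every proper subgraph $J'$ of $J$ containing the terminals has $\delta(J')\ge\delta(J)+\eta$.

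Start with $\Gamma=A\cup B$, without edges, so that $\delta(\Gamma)=2K$. While some core $J$ is not contained in $\Gamma$, add it. We have

$$\delta(\Gamma\cup J)=\delta(\Gamma)+\delta(J)-\delta(\Gamma\cap J)\le\delta(\Gamma)-\eta.$$

By Proposition 2(a), there are at most $2K/\eta$ steps. The final $\Gamma$ contains every core and has at most $CK$ edges.

*Step 2: discarding tuples.* Call a vertex *big* if its degree in $\Gamma$ exceeds $D$, and *small* otherwise. There are at most $CK/D$ big vertices. By Proposition 3(a), at most $CK/D$ elements of $A\cup B$ are within distance $R-1$ of a big vertex. Choose $D$, independently of $K$, so that at most $\varepsilon K^k/2$ tuples contain such an element. Discard these tuples.

Let $\mathcal N(x)$ be the set of ends of paths in $\Gamma$ that start at $x$, have length at most $L$, and have only small vertices except possibly the last. Then $x\in\mathcal N(x)$ and

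$$|\mathcal N(x)|\le\Lambda:=1+D+\dots+D^L.$$

Discard also the tuples in which one entry belongs to the set $\mathcal N$ of another. Their proportion is at most $k^2\Lambda/K$, which is below $\varepsilon/2$ for large $K$.

*Step 3: the shape of a connector.* Take a remaining tuple and an $\ell$-cheap connector $H$ with core $J$. Call a terminal *lone* if its component in $J$ contains no other terminal.

If $x$ is not lone, take a path in $J$ from $x$ to another terminal. By Step 2 it contains a big vertex. Its initial part, up to the first big vertex, is the leg of $x$. This leg has length at least $R$ and lies in $\mathcal N(x)$. Two legs have no small vertex in common, since otherwise $J$ would contain a path of small vertices between two terminals. In particular, the legs are edge-disjoint.

Because $H$ is connected,

$$\operatorname{cost}(H)=\alpha e(J)+\big(\operatorname{comp}(J)-1\big)+\big(\beta(H)-\beta(J)\big). \tag{4}$$

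Both brackets are nonnegative integers. Suppose there are $\nu$ lone terminals. If $\nu=k$, the cost is at least $k-1>(kR+1)\alpha$, which is impossible. If $\nu<k$, then $J$ has at least $\nu+1$ components, and the cost is at least

$$(k-\nu)R\alpha+\nu=kR\alpha+\nu(1-R\alpha).$$

Since $1-R\alpha>\alpha$, this forces $\nu=0$. Thus $e(J)\ge kR$. As $\alpha<1$, both brackets in (4) vanish, and $e(J)\le kR+\ell$.

It follows that $J$ is connected and that $H$ is obtained from $J$ by attaching trees. An edge of such a tree is a bridge with all terminals on one side. No directed walk between terminals can use it. Hence $H=J$, which proves (a).

If $\ell=0$, then $H$ is the union of $k$ legs of length exactly $R$. They can meet only at their big ends, and $H$ is connected, so all these ends coincide. This tree contains a directed walk from each $x_p$ to $y$, so it is oriented as a spider. ∎

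### A.4. Consistency of the reconstruction

For each $x\in\operatorname{In}(h)$, fix a directed path of length $R$ from $x$ to $h$. Do likewise for each $y\in\operatorname{Out}(h)$. The sign of a path is the product of the signs of its weights.

For $\mathbf x\in\operatorname{In}(h)^r$, let $a_h(\mathbf x)$ be the sign of $\varphi_h^{(r)}$ times the product of the signs of the $r$ fixed paths. For $y\in\operatorname{Out}(h)$, let $b_h(y)$ be the sign of its fixed path. Both functions are $0$ elsewhere. Put

$$d_0(h,h')=\mathbf 1\{h=h'\},\qquad d_1(h,h')=\operatorname{sign}W_{h\to h'}\in\{-1,0,1\}.$$

**Proposition 6.** *Let $\varepsilon>0$ and let $K$ be large. Let $A\subset F^-$ and $B\subset F^+$ have size $K$, and let $h,h'\in I$. Suppose that $\ell=0$, or that $\ell=1$ and $h\ne h'$. Then all but $\varepsilon K^k$ tuples of $(A\cap\operatorname{In}(h))^r\times(B\cap\operatorname{Out}(h'))$ satisfy*

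$$\psi_\ell(\mathbf x,y)=a_h(\mathbf x)\,b_{h'}(y)\,d_\ell(h,h').$$

*Proof.* Discard the exceptional tuples of Proposition 5, applied with $\varepsilon/2$. For a terminal $x$, let $P_x$ be its fixed path, read from $x$. Put

$$S_x=\mathcal N(x)\cup V(P_x)\cup\{h,h'\}.$$

Every terminal is within distance $R$ of $S_x$. By Proposition 3(b), after discarding a further proportion at most $C\Lambda/K$ of the $K^k$ tuples, we may assume the following for any two terminals $x\neq x'$ of the tuple:

$$P_{x'}\text{ is a path to }S_x,\text{ and it is the only one from }x'\text{ of length at most }R+1. \tag{5}$$

In particular, the paths $P_x$ meet each other and $\{h,h'\}$ only at their last vertices. If $d_\ell(h,h')\ne0$, these paths, together with the edge $h\to h'$ when $\ell=1$, form a spider $H_0$. Its sign is $a_h(\mathbf x)b_{h'}(y)d_\ell(h,h')$. By Proposition 4, it suffices to show that if $H$ is an $\ell$-cheap connector, then $d_\ell(h,h')\neq0$ and $H=H_0$.

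Take a terminal $x'$, and a path in $H$ from $x'$ to the union of the legs of the other terminals. It uses no edge of those legs, so its length is at most $kR+\ell-(k-1)R\le R+1$. It ends in $S_x$ for some $x\ne x'$. By (5), it begins with $P_{x'}$. Thus $H$ contains all the paths $P_x$, which have $kR$ edges in total.

If $h=h'$, then $\ell=0$ and $H=H_0$.

If $h\ne h'$, the union of the paths has two components. So $\ell=1$, and $H$ has exactly one more edge. It joins a vertex $u$ of some $P_{x_p}$ to a vertex $u'$ of $P_y$. If $u\ne h$, following $P_{x_p}$ to $u$ and crossing this edge gives a second short path from $x_p$ to $S_y$, contradicting (5). Hence $u=h$, and in the same way $u'=h'$. The edge is directed from $h$ to $h'$, because $H$ contains a directed walk from $x_1$ to $y$. So $H=H_0$. ∎

**Proposition 7.** *Let $K$ be large. For every frame $f=(A,B)$ there are a unique neuron $h=h(f)$ and signs $a_f,b_f\in\{-1,1\}$ such that $a_h=a_f$ on at least $97\%$ of $A^r$ and $b_h=b_f$ on at least $97\%$ of $B$. Moreover, $a_fb_f=\sigma_f$, and every neuron equals $h(f)$ for some frame $f$.*

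*Proof.* Apply Proposition 5 with $\ell=0$ and $\varepsilon=10^{-3}$. Choose a tuple uniformly in $A^r\times B$.

Let $S$ be the set of vertices that belong to $\mathcal N(x)$ for at least $\varepsilon K/\Lambda$ elements $x\in A$. Then $|S|\le\Lambda^2/\varepsilon$. Conditioning on $y$ shows that $\mathcal N(x_1)\cap\mathcal N(y)\subset S$ with probability at least $1-\varepsilon$. By Proposition 3(b), all but $C|S|$ elements $x\in A\cup B$ are within distance $R$ of at most one vertex of $S$. When there is exactly one, call it $z(x)$.

Consider the event $E$ that $\psi_0=\sigma_f$ and the tuple has a spider with centre

$$z(x_1)=\dots=z(x_r)=z(y).$$

By Propositions 4(a) and 5(b), for large $K$ this event has probability at least $0.99-3\varepsilon=0.987$.

Choose $y_0$ such that $E$ has conditional probability at least $0.987$ given $y=y_0$, and put $h=z(y_0)$. Then $z(x_1)=h$ with probability at least $0.987$. So with probability at least $0.974$, the event $E$ holds with centre $h$. In that case $\mathbf x\in\operatorname{In}(h)^r$ and $y\in\operatorname{Out}(h)$. Proposition 6 now gives

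$$a_h(\mathbf x)\,b_h(y)=\sigma_f\quad\text{with probability at least }0.973.$$

Fixing a best value of $y$ shows that $a_h$ equals a constant sign $a_f$ with probability at least $0.973$. The same argument gives $b_f$. These three events intersect, so $a_fb_f=\sigma_f$.

If two distinct neurons had the stated property, at least $0.94K$ elements of $B$ would be within distance $R$ of both. This contradicts Proposition 3(b).

Finally, let $h$ be any neuron. By Proposition 2(c), we can choose $K$ elements of $\operatorname{In}(h)$ whose fixed paths have the same sign, and likewise in $\operatorname{Out}(h)$. By Proposition 6 they form a frame $f$. Uniqueness gives $h(f)=h$. ∎

*Proof of Theorem 1.* The requirements on $K$ above depend only on $k,\alpha,R,\zeta$. Since $0.97^2-10^{-3}>1/2$, Propositions 6 and 7 give

$$\Psi_\ell(f,f')=a_f\,b_{f'}\,d_\ell\big(h(f),h(f')\big) \tag{6}$$

whenever $\ell=0$ or $h(f)\ne h(f')$. So Step 2 keeps exactly one frame for each neuron, and Step 3 draws exactly the edges of $G$.

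For Step 4, let $f=(A,B)$, $h=h(f)$ and $i\in F$. At least $97\%$ of $A$ lies in $\operatorname{In}(h)$. By Proposition 3(b), for all but $C$ of these elements $x$, the fixed path from $x$ to $h$ is the only path of length at most $R+1$ from $x$ to $\{h,i\}$. If $i=h$, it is the only $R$-connector of $(x,i)$. If $i\ne h$, there is no such connector. Proposition 4(c) shows that the labels are correct.

For Step 5, assume Dale's law. By (6) and $b_{f'}\sigma_{f'}=a_{f'}$, every edge $f\to f'$ satisfies

$$\Psi_1(f,f')\,\sigma_{f'}\,\epsilon_f\,\epsilon_{f'}=\tau(h(f))\,(a_f\epsilon_f)\,(a_{f'}\epsilon_{f'}).$$

The choice $\epsilon_f=a_f$ is a solution. In any solution, $a_{f'}\epsilon_{f'}$ takes the same value on vertices with a common presynaptic neuron. By Proposition 2(d), it is constant on all vertices. The value returned for $f$ is therefore $\tau(h(f))$.

Lastly, $(kR+1)\alpha<k-1$, so $n=N^{2k-2}$ satisfies the condition on $n$ for large $N$. ∎

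### A.5. The lower bounds

*Proof of Theorem 2.* For large $N$, every labelled graph has probability at most

$$(1-c\lambda/N)^{N(N-1)}\le e^{-c\lambda(N-1)}.$$

An isomorphism class contains at most $N!$ labelled graphs. If the input of an estimator takes at most $\Theta$ values, its probability of success is therefore at most

$$\Theta\,N!\,e^{-c\lambda(N-1)}.$$

This also covers randomized estimators, by conditioning on their internal randomness.

In case 1 there are at most $k|F|^kM2^{kM}=N^{k\gamma+o(1)}$ pattern counts, each taking at most $n+1$ values. Hence $\log\Theta\le N^{k\gamma+o(1)}$. In case 2, $\Theta\le2^{n|F|}$. In both cases $\log(\Theta\,N!)=o(N^{1+\alpha})$, and the bound tends to $0$. ∎
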